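# An exact efficiency limit for sequential noise-boosted M-estimation under impulsive noise

Claude

*Autonomous unpublished manuscript*

We determine how close injected noise can bring the recursively reweighted M-estimator to the Cramér–Rao lower bound. The setting is linear regression with $p$ Gaussian regressors and symmetric, strictly unimodal background noise of finite Fisher information $I_F$. The score functions are uniformly bounded and Lipschitz, give nonnegative weights, and do not fade to zero. In this setting the recursion converges almost surely however the noise is tuned, and its accuracy is limited by an explicit quantity $J\le I_F$. For fixed noise, preset schedules and convergent adaptive rules, the squared error accumulated over $N$ steps is asymptotically at least $(p/J)\ln N$. For arbitrary rules based on past data, even rules that know the true parameter, it is asymptotically at least $((p-2)/J)\ln N$. The constant $p/J$ is sharp: noise injection approaches it for every compactly supported score in this class, and the noise can be selected online without knowing the background law. The inequality $J<I_F$ holds for every non-Gaussian scale mixture of Gaussians, including symmetric $\alpha$-stable noise with $\alpha<2$. For Cauchy noise, $J/I_F\approx0.908$. The gap closes exactly when the gain of the recursion is multiplied by at least an explicit factor, which equals 2 for Cauchy noise.

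**Keywords:** sequential estimation, noise-boosted M-estimation, Cramér–Rao lower bound, stochastic resonance

**PACS:** 02.50.–r, 02.50.Fz, 05.40.–a

## 1. Introduction

M-estimators protect a regression fit from impulsive noise by passing the residuals through a bounded score function.[1] For streaming data, a common implementation is recursive least squares in which each observation is weighted once, according to its prediction error. This structure underlies recursive least M-estimate filters[2,3] and some recent outlier-robust Kalman filters.[4]

Injecting noise replaces the score by its convolution with the noise density, which can improve a batch M-estimator.[5–7] Zhang *et al.*[8] brought this idea to the reweighted recursion. Their simulations showed faster convergence and led them to report that the performance of the maximum likelihood estimator (MLE) can be reached asymptotically. They proposed step-by-step tuning of the noise as an open direction. Their analysis, however, uses the variance of the batch estimator. Their convergence argument also assumes that the ratio of residual to score stays bounded, which fails for a bounded score under unbounded noise. The best performance that noise can give this recursion has therefore remained unknown.

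Several related facts are classical. A stochastic approximation with a mismatched gain has an inflated variance, and it loses the rate $n^{-1/2}$ when its normalized gain is at most $1/2$.[9–11] Above that value, its cumulative squared error grows logarithmically.[12] Titterington[13] found this inflation for recursions that combine the likelihood score with the complete-data information. Efficient recursions with other gains exist,[14–16] and recent one-pass guarantees for convex robust losses use truncation or projection.[17,18] In the reweighted recursion the score also determines the gain, so the two cannot be optimized separately. The closest analogue of our problem is that of Feng *et al.*,[19] who found the best batch M-estimator subject to convexity of the loss.

In this paper, we solve the coupled problem for Gaussian regressors and symmetric unimodal backgrounds, under the regularity conditions of Section 2. We first prove global convergence, allowing redescending scores and using neither projection nor moments of the background noise. We then derive a lower bound of Cramér–Rao type that also covers time-varying and data-driven noise. Finally, we show that for preset or convergent tuning the bound is sharp, and we find the smallest increase of the gain that removes it. The rate formulas for a fixed score have the classical form. To our knowledge, the efficiency limit, its validity under adaptive tuning, and its attainment by noise are new.

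## 2. Model and algorithm

### 2.1. Observation model and error criterion

The observations are

$$x_n=\boldsymbol h_n^\top\boldsymbol\theta+\omega_n,\qquad \boldsymbol\theta\in\mathbb R^p. \tag{1}$$

The regressors $\boldsymbol h_n$ are independent standard Gaussian vectors. Any nonsingular covariance reduces to this case by a linear change of coordinates.

The background noise $\omega_n$ is i.i.d. and independent of the regressors. Its density $f$ is even, absolutely continuous and strictly decreasing on $[0,\infty)$. With $s=-f'/f$, we assume that $I_F=E[s^2(\omega)]<\infty$. These assumptions hold throughout.

Performance is measured by the cumulative squared error

$$S_N=\sum_{n=0}^{N-1}\|\hat{\boldsymbol\theta}[n]-\boldsymbol\theta\|^2 . \tag{2}$$

The Cramér–Rao lower bound (CRLB) for the mean square error (MSE) at time $n$ is $p/(nI_F)$. It corresponds to $S_N\sim(p/I_F)\ln N$.

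### 2.2. Sequential noise-boosted algorithm and tuning rules

A base score $\psi$ and a symmetric injected noise $\eta$ give the boosted score $\tilde\psi(x)=E_\eta[\psi(x+\eta)]$. Let $\varphi_n$ be the score used at step $n$. Put $e_n=x_n-\boldsymbol h_n^\top\hat{\boldsymbol\theta}[n-1]$ and $\lambda_n=\varphi_n(e_n)/e_n$. Starting from any fixed $\hat{\boldsymbol\theta}[0]$ and positive definite $\boldsymbol\Sigma[0]$, the recursion is

$$\boldsymbol K[n]=\frac{\lambda_n\boldsymbol\Sigma[n-1]\boldsymbol h_n}{1+\lambda_n\boldsymbol h_n^\top\boldsymbol\Sigma[n-1]\boldsymbol h_n}, \tag{3}$$

$$\hat{\boldsymbol\theta}[n]=\hat{\boldsymbol\theta}[n-1]+\beta\boldsymbol K[n]e_n, \tag{4}$$

$$\boldsymbol\Sigma[n]=(\boldsymbol I-\boldsymbol K[n]\boldsymbol h_n^\top)\boldsymbol\Sigma[n-1]. \tag{5}$$

The algorithm of Ref. [8] has $\beta=1$. We allow any constant gain factor $\beta\ge1$.

A score $\varphi$ is *admissible* if it is odd, bounded, Lipschitz and not identically zero, and $x\varphi(x)\ge0$. The Huber and bisquare scores are admissible, and they remain so after injection of Gaussian noise. We write

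$$a=E[\varphi'(\omega)]=E[\varphi(\omega)s(\omega)],\qquad b=E[\varphi^2(\omega)],\qquad w=E[\varphi(\omega)/\omega], \tag{6}$$

and $a_n,b_n,w_n$ for these integrals when $\varphi=\varphi_n$.

The sign condition is necessary for a finite cumulative MSE. Consider the first step at which it is violated with positive probability. Given the past, $(\boldsymbol h_n,e_n)$ has a positive continuous density. For $\lambda_n<0$, the squared update has a nonintegrable pole on the ellipsoid where the denominator of Eq. (3) vanishes, so the MSE at that step is infinite.

A *tuning rule* chooses an admissible $\varphi_n$ before $(\boldsymbol h_n,\omega_n)$ is drawn. It may use all past data, and even $f$ and $\boldsymbol\theta$. We require constants $B<\infty$ and $b_0>0$ such that

$$|\varphi_n|\le B,\qquad |\varphi_n'|\le B,\qquad b_n\ge b_0 . \tag{7}$$

The first two bounds are automatic when one admissible base score is boosted. The third says that the noise does not wash out the score.

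A rule is *non-reactive* if $(a_n,w_n)$ converges almost surely, or if it differs from a deterministic sequence by $o(1)$ almost surely. This class includes fixed noise, preset annealing schedules, and adaptive rules that settle to a possibly random limit.

### 2.3. Convergence and efficiency analysis

We begin with convergence and with the behavior of a fixed score.

**Theorem 1** For every tuning rule, $\hat{\boldsymbol\theta}[n]\to\boldsymbol\theta$ almost surely. Suppose further that one admissible score is used at every step, and put $\kappa=\beta a/w$ and $\upsilon=b/a^2$.

(i) If $\kappa>1/2$, then $\sqrt n(\hat{\boldsymbol\theta}[n]-\boldsymbol\theta)$ converges in law to $\mathcal N(0,V\boldsymbol I)$ and $S_N/\ln N\to pV$ almost surely, where

$$V=\upsilon\,\frac{\kappa^2}{2\kappa-1}. \tag{8}$$

(ii) If $\kappa\le1/2$, then $S_N/\ln N\to\infty$ almost surely. If $\kappa<1/2$, then $\|\hat{\boldsymbol\theta}[n]-\boldsymbol\theta\|=n^{-\kappa+o(1)}$ almost surely.

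**Proof** See Appendices A and B.

The batch factor $\upsilon$ therefore describes the recursion only when $\kappa=1$. To optimize the recursion itself, let $z_+=\max(z,0)$ and define

$$Q(\tau)=E\left[\left(|s(\omega)|-\frac{\tau}{|\omega|}\right)_+^2\right],\qquad J_\beta=\min_{0\le\tau<1/(2\beta)}\frac{Q(\tau)}{1-2\beta\tau}. \tag{9}$$

Write $J=J_1$. The next theorem shows that $J_\beta$ takes the place of the Fisher information.

**Theorem 2** Every non-reactive tuning rule satisfies

$$\liminf_{N\to\infty}\frac{S_N}{\ln N}\ge\frac{p}{J_\beta}\quad\text{almost surely}. \tag{10}$$

Every tuning rule, reactive or not, satisfies

$$\liminf_{N\to\infty}\frac{S_N}{\ln N}\ge\frac{p-2}{J_\beta}\quad\text{almost surely}. \tag{11}$$

In each case, the same constant is a lower bound for $\limsup_n n\,\mathrm{MSE}[n]$.

**Proof** See Appendix C.

Theorem 2 allows arbitrary admissible scores. Noise injection into a single fixed score, such as the bisquare with any threshold, is already enough to approach Eq. (10).

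**Theorem 3** Let $\psi$ be admissible and compactly supported.

(i) For every $\varepsilon>0$ there is a symmetric injected noise of finite variance for which $\tilde\psi$ is admissible, $\kappa>1/2$, and $V\le(1+\varepsilon)/J_\beta$.

(ii) There is a sequence of non-reactive rules, depending on neither $f$ nor $\boldsymbol\theta$, in which rule $k$ selects among $k$ boosted versions of $\psi$ using $3k$ running averages. For every $f$ and $\varepsilon>0$, all sufficiently large $k$ give $\lim_N S_N/\ln N\le(1+\varepsilon)p/J_\beta$ almost surely.

**Proof** See Appendix D.

It remains to compare $J_\beta$ with $I_F$.

**Theorem 4** The minimum in Eq. (9) exists, and $0<J_\beta\le I_F$. Equality with $I_F$ holds if and only if

$$\beta\ge\beta_*:=\frac{E[s(\omega)/\omega]}{I_F}, \tag{12}$$

where $\beta_*$ may be infinite. If $\omega$ is a non-Gaussian scale mixture of centered Gaussians, then $\beta_*>1$, and hence $J<I_F$.

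**Proof** See Appendix D.

When $\beta<\beta_*$, the score that the noise should imitate is

$$\chi_\tau(x)=\operatorname{sgn}(x)\left(|s(x)|-\tau/|x|\right)_+, \tag{13}$$

with $\tau$ the minimizer in Eq. (9). Every weight enters $\boldsymbol\Sigma^{-1}[n]$ and shortens all later steps. A small residual carries little information, yet the usual scores give it the largest weight. The optimal score discards such residuals.

## 3. Analytical results

All numbers in this section are evaluations of closed formulas. Unless stated otherwise, $\beta=1$.

### 3.1. Comparison with the MLE

Symmetric $\alpha$-stable laws with $\alpha<2$, Student laws and contaminated Gaussian laws are non-Gaussian scale mixtures. By Theorems 2 and 4, no non-reactive rule attains the CRLB for any of them.

For standard Cauchy noise, $s(x)=2x/(1+x^2)$ and $I_F=1/2$. Substituting $x=\tan t$ gives

$$\begin{aligned}Q(\tau)&=\frac2\pi\int_0^{\pi/2}(2\sin^2t-\tau)_+^2\cot^2t\,\mathrm dt\\&=\frac{(1-4\tau-2\tau^2)\arccos(\tau-1)+(1+7\tau)\sqrt{\tau(2-\tau)}}{2\pi}.\end{aligned} \tag{14}$$

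The minimizer is $\tau\approx0.1428$, which gives $J/I_F\approx0.9084$. The optimal score vanishes for $|x|$ below about $0.277$. Taking $\tau=1/7$ yields the explicit bound

$$\frac{J}{I_F}\le\frac{19\arccos(-6/7)+14\sqrt{13}}{35\pi}<0.9085 . \tag{15}$$

Since $20/22>0.9085$, Eq. (11) shows that for $p\ge22$ no tuning rule attains the CRLB, even with knowledge of $\boldsymbol\theta$.

The loss can be arbitrarily large for other backgrounds. Let $f(x)\propto \mathrm e^{-x^2/2}+\frac14\mathrm e^{-x^2/(2\sigma^2)}$ with $\sigma\le1/2$. With $t=x/\sigma$,

$$xs(x)\le x^2+\tfrac14t^2\mathrm e^{-3t^2/8}\le x^2+\tfrac14 .$$

Thus $Q(1/4)\le E[\omega^2]\le1$ and $J\le2$. The interval $[\sigma,2\sigma]$ contributes an amount of order $1/\sigma$ to $I_F$, so $J/I_F\to0$ as $\sigma\to0$.

For Student noise with $\nu$ degrees of freedom, $E[s(\omega)/\omega]=1$ and $I_F=(\nu+1)/(\nu+3)$. Hence $\beta_*=(\nu+3)/(\nu+1)$. Doubling the gain in Eq. (4) lets the boosted bisquare approach the CRLB under Cauchy noise, and no smaller factor does. Tripling it suffices for every Student law.

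### 3.2. Comparison with the batch design criterion

Under Cauchy noise, optimizing the batch factor $\upsilon$ defeats the recursion. Take admissible scores with $\upsilon\to1/I_F$, normalized so that $a=I_F$. Then

$$E[(\varphi-s)^2]=b-2a+I_F\to0 .$$

Fatou's lemma gives $\liminf w\ge E[s(\omega)/\omega]=2I_F$, so $\limsup\kappa\le1/2$. By Theorem 1, as the batch efficiency tends to one, the sequential efficiency tends to zero.

### 3.3. Stochastic resonance in the convergence exponent

The noise-free baseline of Ref. [8] is the bisquare score with threshold $\gamma=2$ under standard Cauchy noise. Direct integration gives

$$\kappa=\frac{135\arctan2-134}{75\arctan2-46}\approx0.418 . \tag{16}$$

Its error thus decays with exponent about $0.418$, which is slower than $n^{-1/2}$.

Now inject Gaussian noise of intensity $\sigma_\eta\to\infty$. Since $\int\psi=0$, the function $\sigma_\eta^3\tilde\psi'$ stays bounded and tends pointwise to $\int t\psi(t)\,\mathrm dt/\sqrt{2\pi}>0$. Hence $\sigma_\eta^3a$ and $\sigma_\eta^3w$ have the same positive limit, and $\kappa\to1$. Sufficient noise therefore improves the exponent of convergence to $1/2$.

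One resonance curve can be computed completely. Let $\psi(x)=x/(x^2+\gamma^2)$, and let the background and injected noises be Cauchy with scales $\sigma_\omega$ and $\sigma_\eta$. Averaging $(x+\mathrm i\gamma)^{-1}$ over a Cauchy shift adds the scale of that shift to $\gamma$. With $\Gamma=\gamma+\sigma_\eta$, this gives $\tilde\psi(x)=x/(x^2+\Gamma^2)$ and

$$\kappa=\frac{\Gamma}{\Gamma+\sigma_\omega},\qquad \upsilon=\frac{\sigma_\omega(\Gamma+\sigma_\omega)^2}{2\Gamma},\qquad V=\frac{\sigma_\omega\Gamma(\Gamma+\sigma_\omega)}{2(\Gamma-\sigma_\omega)}\quad(\Gamma>\sigma_\omega). \tag{17}$$

For $\gamma<\sigma_\omega$, the rate $n^{-1/2}$ holds exactly when $\sigma_\eta>\sigma_\omega-\gamma$. The variance is smallest at $\sigma_\eta=(1+\sqrt2)\sigma_\omega-\gamma$. The batch criterion instead selects the critical intensity $\sigma_\omega-\gamma$, where $V$ diverges.

## 4. Conclusion

For Gaussian regressors and the backgrounds and scores of Section 2, the best constant available to non-reactive noise tuning is $p/J_\beta$. Online selection of the noise approaches this constant for compactly supported scores, and arbitrary feedback can improve it by at most replacing $p$ with $p-2$. For the usual impulsive noise models, non-reactive tuning of the original recursion falls short of the MLE. The gap disappears exactly when the gain factor reaches $\beta_*$.

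Some questions remain. We do not know whether $p-2$ is sharp, or whether a reactive rule that does not know $\boldsymbol\theta$ can beat Eq. (10). The lower bounds concern cumulative error and do not exclude efficiency at isolated times. Attainment is proved for the almost sure cumulative error and, for fixed noise, for the limit law. Convergence of $n\,\mathrm{MSE}[n]$ is not claimed.

## Appendix A: Global convergence

Write $E_{n-1}$ for expectation given the past and $\varphi_n$. The letters $c$ and $C$ denote positive constants, and matrix norms are Frobenius norms. We use two standard results.

* **Robbins–Siegmund theorem.**[20] Let $U_n\ge0$ satisfy $E_{n-1}U_n\le(1+\alpha_n)U_{n-1}-\zeta_n$, where $\alpha_n,\zeta_n\ge0$ are predictable and $\sum\alpha_n<\infty$ almost surely. Then almost surely $U_n$ has a finite limit and $\sum\zeta_n<\infty$.
* **Martingale strong law.**[21] A square-integrable martingale converges almost surely where the sum of the conditional variances of its increments is finite. Elsewhere it is almost surely of smaller order than that sum.

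**Uniform bounds.** The admissible scores satisfying Eq. (7) form a compact class under locally uniform convergence. For such a score, let $g(z)$, $w(z)$ and $b(z)$ be the means of $\varphi(x)$, $\varphi(x)/x$ and $\varphi^2(x)$ at $x=\omega+z$. The function $g$ is odd, and strict unimodality gives

$$g(z)=\int_0^\infty\varphi(x)[f(x-z)-f(x+z)]\,\mathrm dx>0\quad(z>0),\qquad a=2\int_0^\infty\varphi|f'|>0 .$$

Also $w(z)\ge\int|\varphi(x)|(1+|x|)^{-1}f(x-z)\,\mathrm dx>0$. By compactness, $a_n,b_n,w_n\in[c,C]$, and $w(z)\ge c$ for $|z|\le1$. The functions $g'$, $w(\cdot)$ and $b(\cdot)$ are uniformly Lipschitz, because each is a uniformly bounded function convolved with $f$ and $\int|f'|<\infty$.

**A summable sequence.** Put $\boldsymbol\delta_n=\boldsymbol\theta-\hat{\boldsymbol\theta}[n]$. At step $n$, abbreviate $\boldsymbol\delta=\boldsymbol\delta_{n-1}$, $\boldsymbol h=\boldsymbol h_n$, $\boldsymbol P=\boldsymbol\Sigma[n-1]$ and $q=\boldsymbol h^\top\boldsymbol P\boldsymbol h$. Then

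$$\boldsymbol y_n:=\boldsymbol\delta_{n-1}-\boldsymbol\delta_n=\frac{\beta\varphi_n(e_n)\boldsymbol P\boldsymbol h}{1+\lambda_nq},\qquad \boldsymbol\Sigma^{-1}[n]=\boldsymbol P^{-1}+\lambda_n\boldsymbol h\boldsymbol h^\top . \tag{A1}$$

Since $0\le\lambda_n\le B$, the matrix $\boldsymbol P$ is positive definite and $\|\boldsymbol P\|\le C$. Define

$$D_n=\operatorname{tr}\boldsymbol\Sigma[n-1]-\operatorname{tr}\boldsymbol\Sigma[n]=\frac{\lambda_n\|\boldsymbol P\boldsymbol h\|^2}{1+\lambda_nq},\qquad \bar D_n=E_{n-1}D_n .$$

The $D_n$ telescope, so $E\sum\bar D_n\le\operatorname{tr}\boldsymbol\Sigma[0]$ and $\sum\bar D_n<\infty$ almost surely.

Let $U_n=(1+\|\boldsymbol\delta_n\|^2)^{1/2}$ and $U=U_{n-1}$. Write $\boldsymbol\delta=\|\boldsymbol\delta\|\boldsymbol u$ with $\|\boldsymbol u\|=1$, and set $\boldsymbol\Pi=\boldsymbol I-\boldsymbol u\boldsymbol u^\top$. On the event

$$A=\{|\boldsymbol u^\top\boldsymbol h|\le1/U,\ \|\boldsymbol\Pi\boldsymbol h\|\le1\},$$

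we have $|\boldsymbol h^\top\boldsymbol\delta|\le1$ and $q\le C$. Gaussianity gives $E_{n-1}[1_A\boldsymbol h\boldsymbol h^\top]\succeq c(U^{-1}\boldsymbol\Pi+U^{-3}\boldsymbol I)$. Therefore

$$\bar D_n\ge c\left(U^{-1}\|\boldsymbol P\boldsymbol\Pi\|^2+U^{-3}\|\boldsymbol P\|^2\right). \tag{A2}$$

**Drift of $U_n$.** For $\boldsymbol y=\boldsymbol y_n$,

$$U_n\le U-\frac{\boldsymbol\delta^\top\boldsymbol y}{U}+\frac{\|\boldsymbol\Pi\boldsymbol y\|^2}{U}+\frac{\|\boldsymbol y\|^2}{U^3}+\frac{8\|\boldsymbol y\|^3}{U^2}. \tag{A3}$$

If $\|\boldsymbol y\|>U/2$, this follows from the triangle inequality. Otherwise, split $(0,\boldsymbol y)$ into components along and perpendicular to $(1,\boldsymbol\delta)$. The perpendicular component has squared length $z=\|\boldsymbol\Pi\boldsymbol y\|^2+(\boldsymbol u^\top\boldsymbol y)^2/U^2$. Now apply $\sqrt{t^2+z}\le t+z/(2t)$ with $t=U-\boldsymbol\delta^\top\boldsymbol y/U\ge U/2$.

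By symmetry of $\boldsymbol P$, we have $E_{n-1}\|\boldsymbol\Pi\boldsymbol y\|^2\le C\|\boldsymbol P\boldsymbol\Pi\|^2$. Also $E_{n-1}(\|\boldsymbol y\|^2+\|\boldsymbol y\|^3)\le C\|\boldsymbol P\|^2$. By Eq. (A2), the last three terms of Eq. (A3) have conditional mean at most $CU\bar D_n$.

Since $q\le\|\boldsymbol h\|\|\boldsymbol P\boldsymbol h\|$, the vector $\boldsymbol y$ differs from $\beta\varphi_n(e_n)\boldsymbol P\boldsymbol h$ by at most $C\|\boldsymbol h\|D_n$. Splitting at $\|\boldsymbol h\|=U$ gives

$$E_{n-1}[\|\boldsymbol h\|D_n]\le U\bar D_n+B\|\boldsymbol P\|^2U^{-2}E\|\boldsymbol h\|^5\le CU\bar D_n .$$

Rotational symmetry gives $E_{n-1}[\varphi_n(e_n)\boldsymbol h]=G_n(\|\boldsymbol\delta\|)\boldsymbol u$. Here $G_n(t)=E_\zeta[\zeta g_n(t\zeta)]$, with $\zeta$ standard normal and $g_n$ the function $g$ for $\varphi_n$. Thus $G_n(t)>0$ for $t>0$, and

$$E_{n-1}U_n\le(1+C\bar D_n)U-\beta\,\frac{\|\boldsymbol\delta\|}{U}\,G_n(\|\boldsymbol\delta\|)\,\boldsymbol u^\top\boldsymbol P\boldsymbol u . \tag{A4}$$

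By the Robbins–Siegmund theorem, $\|\boldsymbol\delta_n\|$ has a finite limit and the subtracted terms are summable. The strong law for $\|\boldsymbol h_n\|^2$ gives $\boldsymbol u^\top\boldsymbol P\boldsymbol u\ge1/\operatorname{tr}\boldsymbol P^{-1}\ge c/n$ eventually. If the limit were positive, compactness would bound $G_n(\|\boldsymbol\delta_{n-1}\|)$ away from zero for large $n$, and the sum would diverge. Hence $\boldsymbol\delta_n\to0$ almost surely. ∎

## Appendix B: Error identities and rates

Order symbols below hold almost surely, with constants that may depend on the sample path. Put $W_n=\sum_{j\le n}w_j$ and $t_n=\beta n/W_n$, and define

$$\kappa_n=t_na_n,\qquad d_n=t_n^2b_n,\qquad \ell_n=t_nw_n .$$

These sequences lie between positive deterministic constants. Let $d_0>0$ be a deterministic lower bound for $d_n$. Since $W_n/n\in[c,C]$,

$$\sum_{n\le N}\frac{\ell_n}{n}=\beta\sum_{n\le N}\frac{w_n}{W_n}=\beta\ln W_N+O(1)=\beta\ln N+O(1). \tag{B1}$$

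No tuning rule can change this sum to leading order, and this is the source of the lower bounds.

The conditional mean of $\lambda_n\boldsymbol h_n\boldsymbol h_n^\top$ is $w_n\boldsymbol I+O(\|\boldsymbol\delta_{n-1}\|)$. The martingale strong law gives $\boldsymbol\Sigma^{-1}[n]=W_n\boldsymbol I+o(n)$, and hence $\beta n\boldsymbol\Sigma[n-1]=t_n\boldsymbol I+o(1)$. Insert this in Eq. (A1), together with $g_n(z)=a_nz+O(z^2)$ and $(1+\lambda_nq)^{-1}=1+O(\|\boldsymbol h\|^2/n)$. We obtain

$$\begin{aligned}nE_{n-1}\boldsymbol y_n&=(\kappa_n\boldsymbol I+o(1))\boldsymbol\delta_{n-1}+O(1/n),\\ n^2E_{n-1}[\boldsymbol y_n\boldsymbol y_n^\top]&=d_n\boldsymbol I+o(1),\qquad E_{n-1}\|\boldsymbol y_n\|^4=O(n^{-4}).\end{aligned} \tag{B2}$$

**Quadratic identity.** Let $Z_n=n\|\boldsymbol\delta_n\|^2$. Expanding the square and using Eq. (B2),

$$Z_n-Z_{n-1}=(1-2\kappa_n+o(1))\|\boldsymbol\delta_{n-1}\|^2+\frac{pd_n+o(1)}{n}+\xi_n .$$

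Here $\xi_n$ is a martingale difference with conditional variance $O(\|\boldsymbol\delta_{n-1}\|^2+n^{-2})$. Let $m_n$ be bounded and deterministic. Then $\sum_{n\le N}m_n\xi_n=o(S_N+\ln N)$, and summation by parts gives

$$\begin{aligned}m_NZ_N&+\sum_{n\le N}\left[m_n(2\kappa_n-1)-(n-1)(m_n-m_{n-1})\right]\|\boldsymbol\delta_{n-1}\|^2\\&=p\sum_{n\le N}\frac{m_nd_n}{n}+o(S_N+\ln N).\end{aligned} \tag{B3}$$

**Logarithmic identity.** Fix $\varepsilon>0$ and put $Y_n=n\|\boldsymbol\delta_{n-1}\|^2$, so that $\sum_{n\le N}Y_n/n=S_N$. First,

$$\ln(\varepsilon+Y_n)-\ln(\varepsilon+Z_{n-1})=\frac{Y_n}{n(\varepsilon+Y_n)}+O(n^{-2}).$$

Next, expand $F(\boldsymbol z)=\ln(\varepsilon+\|\boldsymbol z\|^2)$ to second order at $\sqrt n\,\boldsymbol\delta_{n-1}$, with increment $-\sqrt n\,\boldsymbol y_n$. The first three derivatives of $F$ are bounded. The remainder therefore has conditional mean $O(n^{-3/2})$, and the increment of $F$ has conditional variance $O(1/n)$. Equation (B2) and the martingale strong law give

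$$\ln(\varepsilon+Z_N)=\sum_{n\le N}\frac1n\left[\frac{(1-2\kappa_n)Y_n+pd_n}{\varepsilon+Y_n}-\frac{2d_nY_n}{(\varepsilon+Y_n)^2}\right]+o(\ln N). \tag{B4}$$

The following lemma removes the boundary terms.

**Lemma 1** Suppose that along a sample path

$$CZ_N+AS_N\ge L\ln N+o(S_N+\ln N),$$

with $A\ge0$ and $L>0$. Then $\liminf S_N/\ln N\ge L/A$, where $L/0=\infty$.

**Proof** Suppose that $S_N\le R\ln N$ for infinitely many $N$, with $AR<L$. Fix $r\in(0,1)$. For each large such $N$, we have $\sum_{N^{1-r}\le n<N}Z_n/n\le R\ln N$, so some $n$ in this range has $Z_n\le2R/r$. The hypothesis at that $n$ gives $AR\ln N\ge L(1-r)\ln N+o(\ln N)$. This is false for small $r$. ∎

**Completion of Theorem 1.** For a fixed score, $\kappa_n=\kappa$ and $d_n=d:=\kappa^2\upsilon$. The pathwise arguments that follow need only $\kappa_n\to\kappa$ and $d_n\to d$. With $m_n=1$, Eq. (B3) becomes

$$Z_N+(2\kappa-1)S_N=pd\ln N+o(S_N+\ln N).$$

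If $\kappa>1/2$, then $Z_N\ge0$ gives $\limsup S_N/\ln N\le pV$, and Lemma 1 gives the matching lower limit. If $\kappa\le1/2$, Lemma 1 applies with $A=0$. If $\kappa<1/2$, the identity also gives $Z_N\to\infty$. The bracket in Eq. (B4) then tends to $1-2\kappa$, so $Z_N=N^{1-2\kappa+o(1)}$.

For the limit law we use the following case of Fabian's theorem.[10] Suppose that

$$\boldsymbol\delta_n=(\boldsymbol I-n^{-1}\boldsymbol\Gamma_n)\boldsymbol\delta_{n-1}-n^{-1}\boldsymbol\Phi_n\boldsymbol X_n+n^{-3/2}\boldsymbol T_n .$$

Assume that the predictable coefficients satisfy $\boldsymbol\Gamma_n\to\kappa\boldsymbol I$ with $\kappa>1/2$, $\boldsymbol\Phi_n\to t\boldsymbol I$ and $\boldsymbol T_n\to0$ almost surely. Assume also that the martingale differences $\boldsymbol X_n$ have uniformly bounded conditional fourth moments and conditional covariances tending to $b\boldsymbol I$. Then $\sqrt n\,\boldsymbol\delta_n$ converges in law to $\mathcal N(0,t^2b\boldsymbol I/(2\kappa-1))$.

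Take $\boldsymbol\Phi_n=\beta n\boldsymbol\Sigma[n-1]$ and $t=\beta/w$, and let $\boldsymbol X_n$ be $\varphi(e_n)\boldsymbol h_n/(1+\lambda_nq)$ minus its conditional mean. The hypotheses follow from Eq. (B2) and the boundedness of $\varphi$. ∎

## Appendix C: The efficiency limit

Fix $\tau\in[0,1/(2\beta))$ and write $Q=Q(\tau)$. Integration by parts gives $E|\omega s(\omega)|=1$, so $Q(\tau)>0$ for every $\tau<1$.

An admissible score has the same sign as $s$. The Cauchy–Schwarz inequality therefore gives

$$a-\tau w=E\left[|\varphi(\omega)|\left(|s(\omega)|-\tau/|\omega|\right)\right]\le\sqrt{bQ}.$$

Multiplying by $t_n$, we find for every $m>0$ that

$$2(\kappa_n-\tau\ell_n)\le2\sqrt{Qd_n}\le Qmd_n+1/m . \tag{C1}$$

**Arbitrary rules.** Equation (11) is trivial for $p\le2$. For $p\ge3$, take $\varepsilon$ small and put $p'=p-2-\varepsilon/d_0>0$. The bracket in Eq. (B4) is at least

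$$1-2\kappa_n+\frac{(p-2)d_n-\varepsilon}{\varepsilon+Y_n}\ \ge\ 1-2\kappa_n+\frac{p'd_n}{\varepsilon+Y_n}\ \ge\ 1-2\tau\ell_n-\frac{Q(\varepsilon+Y_n)}{p'}.$$

The last step is Eq. (C1) with $m=p'/[Q(\varepsilon+Y_n)]$. Summing and using Eq. (B1),

$$\ln(\varepsilon+Z_N)+\frac Q{p'}S_N\ge\left(1-2\beta\tau-\frac{Q\varepsilon}{p'}\right)\ln N+o(\ln N).$$

Since $\ln z\le z$, Lemma 1 applies. Letting $\varepsilon\to0$ along a sequence and optimizing $\tau$ proves Eq. (11).

**Convergent rules.** If $(a_n,w_n)$ converges, then $\ell_n\to\beta$ and $\kappa_n$ has a possibly random limit $\kappa$. Use Eq. (B3) with $m_n=1$. On paths with $\kappa\le1/2$, Lemma 1 gives $S_N/\ln N\to\infty$. On the other paths, Eq. (C1) with $m=1/(2\kappa-1)$ gives

$$\frac{d_n}{2\kappa-1}\ge\frac{1-2\beta\tau}{Q}+o(1).$$

Lemma 1 then yields Eq. (10).

**Asymptotically deterministic rules.** In this case $\kappa_n-\bar\kappa_n\to0$ for a deterministic sequence $\bar\kappa_n\in[0,C_0]$, where we may take $C_0\ge1$. Let $M=\max\{1,2/(Qd_0)\}$ and define

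$$H_n(m)=\min\left\{M,\ m+\frac{1-(2\bar\kappa_n-1)m}{n-1}\right\}.$$

For large $n$, this map is continuous and nondecreasing, and it sends $[1/(2C_0),M]$ into itself. Iterate backward from terminal times tending to infinity and take a diagonal subsequence. This gives a deterministic sequence $m_n$ in that interval with $m_{n-1}=H_n(m_n)$ for all large $n$.

For this sequence, the bracket in Eq. (B3) is at most $1+o(1)$. Hence

$$MZ_N+S_N\ge p\sum_{n\le N}\frac{m_nd_n}{n}+o(S_N+\ln N). \tag{C2}$$

We claim that

$$Qm_nd_n\ge1-2\tau\ell_n+n\ln(m_n/m_{n-1})+o(1). \tag{C3}$$

If $m_{n-1}<M$, then $n\ln(m_n/m_{n-1})=2\kappa_n-1-1/m_n+o(1)$, and the claim is Eq. (C1). If $m_{n-1}=M$, the logarithm is nonpositive and $m_n\ge M-O(1/n)\ge M/2$ for large $n$. The left side is then at least 1, and the claim again holds.

Divide Eq. (C3) by $n$ and sum. The logarithms telescope to a bounded quantity, so Eq. (B1) gives

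$$\sum_{n\le N}\frac{m_nd_n}{n}\ge\frac{1-2\beta\tau}{Q}\ln N+o(\ln N).$$

Equation (C2) and Lemma 1 now prove Eq. (10).

Finally, Fatou's lemma transfers both bounds to $\liminf_N(\ln N)^{-1}\sum_{n<N}\mathrm{MSE}[n]$. This quantity is at most $\limsup_n n\,\mathrm{MSE}[n]$. ∎

## Appendix D: Optimal score and its realization by noise

**Proof of Theorem 4.** The function $Q$ is continuous, with $Q(0)=I_F$ and $Q(1/(2\beta))>0$. The minimum in Eq. (9) therefore exists and lies in $(0,I_F]$.

Let $w_\tau=E[\chi_\tau(\omega)/\omega]$. For $\tau>0$ we have $w_\tau\le I_F/\tau$ and $Q'(\tau)=-2w_\tau$. As $\tau\downarrow0$, $w_\tau$ increases to $\beta_*I_F$. Consequently, for $\tau>0$,

$$I_F-2\tau\beta_*I_F\le Q(\tau)\le I_F-2\tau w_\tau .$$

If $\beta\ge\beta_*$, the first inequality gives $J_\beta=I_F$. If $\beta<\beta_*$, the second gives $Q(\tau)<I_F(1-2\beta\tau)$ for small $\tau>0$, so $J_\beta<I_F$.

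For a scale mixture, write $\omega=T^{-1/2}\zeta$, where $T>0$ is independent of the standard normal variable $\zeta$. Then $s(\omega)=E[T\omega\mid\omega]$, and

$$E[s(\omega)/\omega]=E[T]=E[(T\omega)^2]\ge E[s^2(\omega)]=I_F .$$

This is the usual missing-information inequality. Equality forces $T$ to be a function of $\omega$. The conditional law of $T$ given $\omega$ is equivalent to its unconditional law, so $T$ must then be constant. ∎

To prove Theorem 3 we must realize a prescribed score while keeping both the noise density and the weights nonnegative. Designing the noise by deconvolution goes back to Pan *et al.*,[5,6] and the Fourier cutoff below is the standard device from Wiener's Tauberian theory.[22] We restore both signs by adding a tall, slowly varying function to the deconvolved density.

**Lemma 2** Let $\psi$ be admissible and supported in $[-\gamma,\gamma]$. Let $\chi$ be smooth, odd, compactly supported and nonzero, with $x\chi(x)\ge0$. For every $\varepsilon>0$ there is an even function $\mu\ge0$ with $0<\int(1+x^2)\mu<\infty$ such that

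$$0\le(\psi*\mu)(x)-\chi(x)\le C_\psi\,\varepsilon\min(x,1)\qquad(x\ge0), \tag{D1}$$

where $C_\psi$ depends only on $\psi$.

**Proof** The Fourier transform $\hat\psi$ is entire and not identically zero, so its real zeros are isolated. Choose an even, smooth, compactly supported function $\vartheta$ with values in $[0,1]$ that vanishes near these zeros and satisfies

$$\frac1{2\pi}\int(1+|t|)\,|\hat\chi(t)|\,(1-\vartheta(t))\,\mathrm dt\le\varepsilon .$$

Define $\mu_0$ by $\hat\mu_0=\vartheta\hat\chi/\hat\psi$. It is a real, even Schwartz function. The remainder $r=\chi-\psi*\mu_0$ is an odd Schwartz function with $|r|\le\varepsilon$ and $|r'|\le\varepsilon$. Hence $|r(x)|\le\varepsilon\min(|x|,1)$.

For $L\ge\max(1,\gamma)$, put $\pi_L(x)=(L/4)(1+|x|/L)^{-4}$. For $x\ge0$,

$$(\psi*\pi_L)(x)=\int_0^\gamma\psi(t)\int_{|x-t|}^{x+t}(1+z/L)^{-5}\,\mathrm dz\,\mathrm dt .$$

The inner interval has length $2\min(x,t)$. There are therefore constants $k_1,k_2>0$, depending only on $\psi$, with

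$$k_1\min(x,1)(1+x/L)^{-5}\le(\psi*\pi_L)(x)\le k_2\min(x,1).$$

For large $L$ and all $x\ge0$,

$$|r(x)|\le32\varepsilon\min(x,1)(1+x/L)^{-5}.$$

This is immediate for $x\le L$, and it follows from the rapid decay of $r$ for $x>L$. Since $\pi_L(x)\ge(L/4)(1+|x|)^{-4}$, large $L$ also gives $(32\varepsilon/k_1)\pi_L>|\mu_0|$. The function $\mu=\mu_0+(32\varepsilon/k_1)\pi_L$ then has the required properties, with $C_\psi=1+32k_2/k_1$. ∎

**Proof of Theorem 3.** Define

$$\mathcal E(\varphi)=\frac{w(2\beta a-w)}{\beta^2b},\qquad a=E[\varphi s].$$

This functional is unchanged when $\varphi$ is multiplied by a positive constant. For an admissible score it is positive exactly when $\kappa>1/2$, and it then equals $1/V$. Let $\mathcal X$ be the set of odd extensions of the nonzero, nonnegative functions in $C_c^\infty(0,\infty)$. We first show that $\sup_{\mathcal X}\mathcal E\ge J_\beta$.

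If $\beta<\beta_*$, the minimizer $\tau$ in Eq. (9) is interior, and stationarity gives $w_\tau=\beta J_\beta$. For $\chi_\tau$ we thus have

$$w=\beta J_\beta,\qquad b=Q(\tau)=(1-2\beta\tau)J_\beta,\qquad a=b+\tau w=(1-\beta\tau)J_\beta .$$

Hence $\mathcal E(\chi_\tau)=J_\beta$. Truncation and smoothing approximate $\chi_\tau$ by members of $\mathcal X$ in both $L^2(f\,\mathrm dx)$ and $L^1(f\,\mathrm dx/|x|)$. These two norms control $a$, $b$ and $w$.

If $\beta\ge\beta_*$, start from $s$, for which $a=b=I_F$ and $w=\beta_*I_F$. Add $A\chi(x/t)$, where $\chi\in\mathcal X$ and $A\ge0$. As $t\downarrow0$, the changes in $a$ and $b$ vanish, while the change in $w$ tends to $Af(0)\int\chi(x)x^{-1}\mathrm dx$. Choose $A$ so that $w\to\beta I_F$. Then $\mathcal E\to I_F=J_\beta$, and the same approximation applies.

Now choose a countable subset of $\mathcal X$ that is uniformly dense among the members supported in $\{1/j\le|x|\le j\}$, for each integer $j$. Apply Lemma 2 to each of its elements with $\varepsilon=1,1/2,1/3,\ldots$, and normalize each $\mu$ to a density. This gives a list of admissible boosted scores $\tilde\psi_1,\tilde\psi_2,\ldots$ that does not depend on $f$. Equation (D1) controls $a$, $b$ and $w$, so for every $f$,

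$$\sup_j\mathcal E(\tilde\psi_j)\ge J_\beta . \tag{D2}$$

This proves part (i).

For part (ii), rule $k$ keeps running averages of $\tilde\psi_j'(e_n)$, $\tilde\psi_j^2(e_n)$ and $\tilde\psi_j(e_n)/e_n$ for $j\le k$. It substitutes them into $\mathcal E$, taking the value zero while a denominator vanishes. It starts with $j=1$ and switches to the best index whenever that index's estimate exceeds the current one by more than $1/k$.

Only finitely many scores are used, so Eq. (7) holds and Theorem 1 gives $\boldsymbol\delta_n\to0$. By the Lipschitz bounds of Appendix A and the martingale strong law, all the averages converge to their true values. Every sufficiently late switch therefore raises the true $\mathcal E$ by at least $1/(2k)$, and only finitely many switches occur. The rule is thus non-reactive, and its final score satisfies

$$\mathcal E\ge\max_{j\le k}\mathcal E(\tilde\psi_j)-1/k .$$

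For large $k$ this is positive, and the pathwise argument of Appendix B gives $S_N/\ln N\to p/\mathcal E$. Equation (D2) completes the proof. ∎
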